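# A Statistical S-Lemma for Gaussian Detection, with Applications to Data Attacks under Bounded State Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests between two hypotheses on the mean of a Gaussian vector with known covariance. Each hypothesis is a linear image of a set defined by strictly feasible quadratic inequalities, $m$ in all, and both error probabilities are at most $1/4$. Suppose the S-procedure is lossless, at all right-hand sides, for the noiseless distance between the hypotheses. We prove that a quadratic detector computed by one convex program then tolerates the minimax noise variance up to a factor $O(m^2)$. The factor becomes $1+\epsilon$ once either error probability is below $\exp(-Cm^2\epsilon^{-7})$. Neither bound depends on dimension or conditioning. Conversely, if the S-procedure is not lossless, the program is asymptotically conservative for some right-hand side. As an application, we determine, to first order at small error probabilities, the shortest window that detects an abrupt attack on a linear system with bounded state variations. This holds for every measurement matrix, attack subspace and quadratic measure of harm.

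## I. Introduction

A monitoring system has to separate faults from two kinds of uncertainty: random sensor noise, and signals such as loads that are unknown but bounded. Robust control handles the second kind with the S-procedure, which combines quadratic constraints by multipliers. Once noise is added, a detector is free to use any nonlinear function of the data, and an adversary can hide by randomizing over many directions. We show that a lossless S-procedure nevertheless leads to a nearly optimal detector.

### A. Detectability of Designed Attacks

An attack in the range of the measurement matrix $H$ leaves the estimation residual unchanged [2]. Sanandaji, Bitar, Poolla and Vincent [1] observed that such an attack can still be detected if the state moves by at most $\gamma$. They monitor the largest singular value of a history matrix $\Delta^t$ of measurement differences. With $M$ meters and noise level $\nu$, their sufficient condition asks for an attack norm above $2\nu\sqrt M+2\gamma\|H\|$, however long the window is. This leaves open which classes of attacks are detectable, how soon, and by which rule.

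### B. Related Work

Kosut et al. [3] detect attacks using a Gaussian prior on the state. Dong and Teixeira [4] design detectors by the smallest Kullback–Leibler divergence among attacks with a given quadratic impact.

Affine detectors are optimal between two convex sets of Gaussian means [5], [6]. The set of harmful attacks, however, is not convex. For quadratically constrained hypotheses, Juditsky and Nemirovski [7] and Cao et al. [8] construct quadratic detectors by convex programming. This is the closest earlier work, and our detector is a variant of theirs. Their near-optimality guarantees cover affine detectors but not the quadratic ones.

Sharp optimality of quadratic tests is known in diagonal models, for a simple null [9], [10] and for a null given by a diagonal quadratic functional [11]. Rates are known for particular convex nulls [12], for orthosymmetric alternatives [13], and for a simple null with prescribed errors [14].

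The deterministic theory is surveyed in [15], and we use the rank reduction of [16], [17]. Our flatness condition is due to Barvinok and Rudelson [18], and Lemma 3 is a local form of their solvability theorem. Lemma 2 enforces this condition by a variational argument in the spirit of Forster's rescaling [19]. Other regularity lemmas for Gaussian polynomials appear in [20], [21]. We also borrow Gaussian noise splitting [22], covariance reduction by a noisy observation [23], and conditioning in the rounding of relaxations [24].

### C. Main Contributions

Our main result, Theorem 2, is a lower bound for all tests. For strictly feasible constraints, it shows that the worst-case loss of the convex program at small error probabilities equals the gap of the noiseless S-procedure. Both hypotheses may be composite and nonconvex, and the quadratic forms need not commute. The lower bound satisfies the constraints exactly, with no enlargement.

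Three further results follow.

- Theorem 3 removes the losslessness assumption for bounded, normalized constraints. It combines several quadratic tests and allows a tolerance in the constraints.
- Theorem 4 gives the minimax detection window for the model of [1], up to an absolute constant in general and to first order at small errors.
- Theorem 5 exhibits a system on which every detector with a convex no-alarm region, including that of [1], loses a factor of order $\sqrt M$ in the window.

### D. Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function. Vector inequalities are entrywise. The letter $g$, with any decoration, is a standard Gaussian vector. "Quadratic" means of degree at most two. The letters $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

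## II. Setup

### A. Measurement Model

As in [1], consider
$$y^t=Hx^t-\theta^ta+e^t\in\mathbb R^M,\qquad t_a-w\le t<t_a+w. \tag{1}$$
Here $\theta^t$ is the indicator of $t\ge t_a$, and the $e^t$ are independent $\mathcal N(0,\nu^2I)$. The states are unknown and deterministic. For a known $\gamma>0$ they satisfy
$$\|x^t-x^{t'}\|\le\gamma\quad\text{for all }t,t'. \tag{2}$$

### B. Attack Model

The attacks to be detected are
$$\mathcal A=\{Bc:\ c^TRc\ge1\}, \tag{3}$$
where $R$ is symmetric and has a positive eigenvalue. The matrix $B$ may select compromised meters, and $B=H$ gives the unobservable attacks. The form $R$ measures harm, such as the norm of the attack or the bias it causes in the state estimate.

Fix $\alpha,\beta\in(0,1/4]$. A detector is *reliable* if, for every trajectory obeying (2), its false alarm probability at $a=0$ is at most $\alpha$ and its miss probability at each $a\in\mathcal A$ is at most $\beta$. Let $w^*\le\infty$ be the least window admitting a reliable, possibly randomized, detector.

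### C. Quadratically Constrained Hypotheses

More generally, let hypothesis $i\in\{0,1\}$ state that
$$Y=L_iz+\sqrt v\,g\in\mathbb R^d\quad\text{for some }z\in Z_i:=\{z:\ q_i(z)\le0\}. \tag{4}$$
The entries $q_{ij}$ of $q_i$ are quadratic polynomials, $m\ge1$ in total. The constraints are *strictly feasible* if, for each $i$, some square-integrable random vector $z_i$ has $\mathbb Eq_i(z_i)<0$.

A possibly randomized test has *exponents* $r=(r_0,r_1)$ if it errs with probability at most $e^{-r_i}$ at every $z\in Z_i$. Let $v^*(r)$ be the supremum of the variances at which such a test exists, or $0$ if there are none. All smaller variances also work, since a test can add noise.

For (1), let $\bar y_-$ and $\bar y_+$ be the averages of the first and last $w$ measurements. Let $\Pi$ be the orthogonal projector onto the range of $H$, and put $\Omega=(I+\Pi)^{-1/2}$. Then
$$Y:=\Omega(\Pi\bar y_--\bar y_+)=\Omega(Hu+a)+\sqrt{\nu^2/w}\;g,\qquad\|u\|\le\gamma, \tag{5}$$
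where $u$ is the difference of the two average states. This is (4) with $m=3$ and
$$\begin{aligned}L_0u&=\Omega Hu,& q_0(u)&=\|u\|^2-\gamma^2,\\ L_1(u,c)&=\Omega(Hu+Bc),& q_1(u,c)&=(\|u\|^2-\gamma^2,\ 1-c^TRc).\end{aligned} \tag{6}$$

## III. The S-Procedure

### A. Without Noise

The semidefinite relaxation behind the S-procedure imposes the constraints only in expectation. Define its *gap* $\kappa$ as the least number $\kappa\ge1$ with the following property. For every square-integrable random pair $(z_0,z_1)$ and every $\delta>0$, there are vectors $\hat z_0,\hat z_1$ such that
$$\begin{gathered}q_i(\hat z_i)\le\mathbb Eq_i(z_i)+\delta\quad(i=0,1),\\ \|L_0\hat z_0-L_1\hat z_1\|^2\le\kappa\,\mathbb E\|L_0z_0-L_1z_1\|^2+\delta.\end{gathered} \tag{7}$$
Put $\kappa=\infty$ if no number works. The gap does not depend on the constant terms of the $q_{ij}$. We call the S-procedure *lossless* if $\kappa=1$.

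**Remark 1.** Convex constraints are lossless by Jensen's inequality. The following nonconvex systems without linear terms are also lossless.

- Any system with $m\le2$, by Lemma 5.
- Systems in which $z_i$ is a matrix with $k$ columns, $L_i$ acts from the left, and the constraints are $\operatorname{tr}(z_i^TA_{ij}z_i)\le b_{ij}$ with $m<(k+1)(k+2)/2$. This again follows from Lemma 5.
- Diagonal forms with diagonal $L_i$, for any $m$. Take $\hat z_i(l)=\pm(\mathbb Ez_i(l)^2)^{1/2}$, with signs making $L_i\hat z_i\ge0$.
- The attack model (6), as shown in the proof of Theorem 4. $\square$

### B. With Noise

Let $\bar v(r)$ be the supremum of $v$ over quadratic polynomials $\phi$ with Hessian $W$, scalars $p_0,p_1>0$ and multipliers $\lambda_0,\lambda_1\ge0$, subject to $-p_1I\prec W\prec p_0I$ and
$$\begin{aligned}\phi(y)&\le\tfrac{p_0}2\|y-L_0z\|^2+\lambda_0^Tq_0(z)&&\text{for all }y,z,\\ v-\phi(y)&\le\tfrac{p_1}2\|y-L_1z\|^2+\lambda_1^Tq_1(z)&&\text{for all }y,z,\\ \psi_0+\psi_1&\le1,\end{aligned} \tag{8}$$
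where
$$\psi_0=p_0r_0-\tfrac{p_0}2\log\det(I-W/p_0),\qquad\psi_1=p_1r_1-\tfrac{p_1}2\log\det(I+W/p_1).$$
The first two conditions are linear matrix inequalities, and each $\psi_i$ is the perspective of a convex function. Thus (8) is a convex program.

Since $\log\det(I+X)\le\operatorname{tr}X$, we have $\psi_0+\psi_1\ge p_0r_0+p_1r_1$. Dividing all variables by $\ell$ therefore gives
$$\bar v(\ell r)\ge\bar v(r)/\ell\qquad(\ell\ge1). \tag{9}$$
Also, $\bar v$ is nonnegative and nonincreasing in each $r_i$.

## IV. Analysis of the Quadratic Detector

### A. General Hypotheses

The first theorem is a Chernoff bound of the kind used in [7], [8].

**Theorem 1.** *Take a feasible point of (8) with $v>0$. At any variance $s\in(0,v]$, the test that chooses hypothesis 1 when $\phi(Y)>s\psi_0$ has exponents $r$. In particular, $\bar v(r)\le v^*(r)$.*

*Proof:* See Appendix.

The second theorem limits what any other test can gain.

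**Theorem 2 (Statistical S-lemma).** *Let the constraints be strictly feasible, and let $r_0,r_1\ge\log4$.*

1. *If $\kappa<\infty$, then $v^*(r)\le C\kappa m^2\,\bar v(r)$.*
2. *If $\kappa<\infty$, $0<\epsilon\le1$ and $\max(r_0,r_1)\ge C\kappa m^2\epsilon^{-7}$, then*
$$\bar v(r)\le v^*(r)\le(1+\epsilon)\,\kappa\,\bar v(r).$$
3. *If $1\le\kappa'<\kappa\le\infty$, then some strictly feasible choice of the constant terms of the $q_{ij}$ gives $v^*(s,s)>\kappa'\bar v(s,s)$ for all large $s$.*

*Proof:* See Appendix.

**Remark 2.** The program (8) is thus asymptotically exact at all strictly feasible right-hand sides if and only if the S-procedure is lossless. Parts 1 and 2 are uniform in the dimension. They cover dimensions far larger than $r$, where the distance between the hypotheses no longer determines the error. Part 3 concerns the guarantee certified by (8), not every quadratic test. We do not claim that the powers $m^2$ and $\epsilon^{-7}$ are optimal, and our constants are large. $\square$

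When the gap exceeds one, it can be removed by branching. Let $v^*_\delta(r)$ be the value of $v^*(r)$ for the enlarged hypotheses $q_i\le\delta$.

**Theorem 3.** *Suppose every constraint has the form $z^TAz+2b^Tz+\mathrm{const}$ with $A$ symmetric and $\|A\|,\|b\|\le1$. Suppose $\|z\|^2-1$ is a constraint of each hypothesis. Let $0<\epsilon,\delta\le1$ and put*
$$\ell=\delta^{-2}\log(2m/\epsilon),\qquad n_*=\exp\big(C\ell^2\log(2\ell)\big).$$
*If $\min(r_0,r_1)\ge C(\epsilon^{-5}+\epsilon^{-1}\log n_*)$, then at every variance $v<v^*_\delta(r)/(1+\epsilon)$, some AND/OR combination of at most $n_*$ quadratic tests has exponents $r$ for the original hypotheses.*

*Proof:* See Appendix.

### B. Abrupt Attacks

Let $\bar v$ be the value of (8) for the data (6) and $r=(\log\frac1\alpha,\log\frac1\beta)$. Put $\bar w=\nu^2/\bar v$, with $\bar w=\infty$ if $\bar v=0$.

**Theorem 4.** *Consider (1)–(3) with $\alpha,\beta\le1/4$. For every $w>\bar w$, a detector from Theorem 1 applied to (5) is reliable. Moreover,*
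$$\bar w/C\le w^*\le\bar w+1.$$
*If $0<\epsilon\le1$ and $\min(\alpha,\beta)\le\exp(-C\epsilon^{-7})$, then*
$$\frac{\bar w}{1+\epsilon}\le w^*\le\bar w+1.$$
*The constant $C$ does not depend on $H,B,R,\gamma,\nu$ or the dimensions.*

*Proof:* See Appendix.

**Remark 3.** The lower bound holds even when $t_a$ is known. If $t_a$ is one of $T$ candidate times, run the test at each with level $\alpha/T$. By (9), this multiplies $\bar w$ by at most $1+\log T/\log(1/\alpha)$. First-order optimality is therefore preserved when $\log T=o(\log(1/\alpha))$. $\square$

## V. Case Study: Duplicated Meters

Suppose each of $N$ states is read by two identical meters. An attacker injects the same vector into both banks, apart from a small mismatch in gain. In normalized sum and difference coordinates, take
$$H=\begin{bmatrix}I_N\\0\end{bmatrix}\in\mathbb R^{2N\times N},\qquad\mathcal A=\left\{\begin{bmatrix}c\\c/\sqrt N\end{bmatrix}:\ \|c\|\ge\tfrac43\gamma\right\}. \tag{10}$$

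**Theorem 5.** *Consider (10) with $\alpha=\beta=1/4$ and $N\ge C$. Write $\Pi\bar y_--\bar y_+=(d_1,d_2)$ with $d_1,d_2\in\mathbb R^N$.*

1. *Raising an alarm when $\sqrt N\,d_1^Td_2>\gamma^2/8$ is reliable for $w\ge2048\,N\nu^2/\gamma^2$.*
2. *Every reliable detector whose no-alarm region is a convex set of measurement records needs $w\ge N^{3/2}\nu^2/(12\gamma^2)$.*

*Proof:* See Appendix.

Part 2 covers upper thresholds on $\sigma_1(\Delta^t)$, on the residual norm, and on any collection of seminorms of linear functions of the record. The faster rule correlates the apparent state change with the residual. Its Hessian is indefinite, which is why (8) must allow indefinite $W$.

## Appendix

We use two standard facts [25]. If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(g)\le L^2$. Also, $f(g)$ lies at least $x>0$ below a median with probability at most $e^{-x^2/(2L^2)}$.

### Proof of Theorem 1

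Let $z\in Z_0$. By (8), the function $\phi(y)/(p_0s)-\|y-L_0z\|^2/(2s)$ is nonpositive. Its Hessian is $-(I-W/p_0)/s$, so Gaussian integration gives
$$\mathbb E\,e^{\phi(Y)/(p_0s)}\le\det(I-W/p_0)^{-1/2}.$$
Markov's inequality yields $\mathbb P\{\phi(Y)>s\psi_0\}\le e^{-r_0}$. In the same way, $\mathbb P\{v-\phi(Y)\ge s\psi_1\}\le e^{-r_1}$ for $z\in Z_1$. Since $s(\psi_0+\psi_1)\le v$, the event $\phi(Y)\le s\psi_0$ implies $v-\phi(Y)\ge s\psi_1$. $\blacksquare$

### Proof of Theorem 2

Duality gives Gaussian priors that are hard to distinguish but satisfy the constraints only on average. We split each prior into two parts. One is replaced by a point using (7). The other is moved onto the constraint set by a displacement that does not grow with the dimension.

For a Gaussian pair $(z,y)$, possibly degenerate, define
$$\begin{aligned}J_i(z,y)&=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y\mid z)\,\|\,\mathcal N(L_iz,vI)\big)\\&=\frac{\mathbb E\|y-L_iz\|^2}{2v}-\frac d2-\frac12\log\det\frac{\operatorname{Cov}(y\mid z)}v.\end{aligned}$$
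The conditional covariance is the least error matrix among affine predictors of $y$. It is therefore concave in the first and second moments of $(z,y)$, and $J_i$ is convex in them.

Call a jointly Gaussian triple $(z_0,y,z_1)$ *confusing at $(v,\rho)$* if $\mathbb Eq_i(z_i)<0$ and $J_i(z_i,y)<\rho_i$ for both $i$.

**Lemma 1.** *If the constraints are strictly feasible, $\rho>0$ and $v>\bar v(\rho)$, then a confusing triple exists.*

*Proof.* For two Gaussian pairs $(z_i,y_i)$, let $\Delta$ be the difference between the first and second moments of $y_1$ and those of $y_0$. Consider all tuples $(\Delta,s_0,s_1,u_0,u_1)$ with
$$s_i>v(J_i-\rho_i),\qquad u_i>\mathbb Eq_i(z_i).$$
They form a convex set. If it contains $0$, then $y_0$ and $y_1$ have the same law, and gluing the pairs conditionally independently gives the triple.

Otherwise, separation gives a quadratic $\phi$ without constant term and $p_i,\lambda_i\ge0$, not all zero, such that
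$$\mathbb E\phi(y_1)-\mathbb E\phi(y_0)+\sum_i\big[vp_iJ_i+\lambda_i^T\mathbb Eq_i(z_i)\big]\ge v\sum_ip_i\rho_i \tag{11}$$
whenever both $J_i$ are finite. If $p_0=p_1=0$, take strictly feasible Gaussian $z_i$ and independent $y_i\sim\mathcal N(b_i,I)$. Setting $b_0=b_1$ forces $\lambda=0$, and varying the $b_i$ then forces $\phi=0$. Hence $\sum_ip_i\rho_i>0$.

Since $J_i\ge0$, we may replace $p_i$ by $p_i'=p_i+\delta$, with $\delta>0$, on the left of (11). Take $z_i$ deterministic and $y_i\sim\mathcal N(b_i,vV_i)$. The terms containing $V_0$ are
$$\tfrac{vp_0'}2\big[\operatorname{tr}\big((I-W/p_0')V_0\big)-d-\log\det V_0\big].$$
They are bounded below, so $W\prec p_0'I$. Their minimum is $\frac{vp_0'}2\log\det(I-W/p_0')$. The same holds for $V_1$, with $-W$ and $p_1'$. Put
$$\mu_i=\inf_{y,z}\Big[\tfrac{p_i'}2\|y-L_iz\|^2+\lambda_i^Tq_i(z)-(-1)^i\phi(y)\Big],$$
and let $\Psi$ be $\psi_0+\psi_1$ evaluated at $(W,p',\rho)$. Minimizing in (11) gives
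$$\mu_0+\mu_1\ge v\big(\Psi-\delta(\rho_0+\rho_1)\big),\qquad\Psi\ge\sum_ip_i\rho_i>0.$$
The point $(\phi+\mu_0,p',\lambda)/\Psi$ is feasible in (8) with value $(\mu_0+\mu_1)/\Psi$. Letting $\delta\to0$ gives $\bar v(\rho)\ge v$, a contradiction. $\square$

Call a linear space of symmetric matrices *$K$-flat* if $\sum_lE_l^2\preceq I/K$ for a Frobenius-orthonormal basis $(E_l)$. The sum does not depend on the basis. Every space can be made flat by removing a bounded amount of trace.

**Lemma 2.** *Given symmetric $A_1,\dots,A_k$ and $K>0$, there is $0\preceq S\preceq I$ with $\operatorname{tr}(I-S)\le Kk$ such that the matrices $\hat A_j=S^{1/2}A_jS^{1/2}$ span a $K$-flat space.*

*Proof.* Let $\Gamma(S)$ be the Gram matrix of the $\hat A_j$, with entries $\operatorname{tr}(A_jSA_lS)$. The map $\mathcal T_S(P)=\sum_{j,l}P_{jl}\hat A_j\hat A_l$ preserves the semidefinite order, and $\operatorname{tr}\mathcal T_S(P)=\operatorname{tr}(P\Gamma(S))$.

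For $\delta>0$, the function
$$\log\det S-\operatorname{tr}S-\tfrac K2\log\det(\delta I+\Gamma(S))$$
tends to $-\infty$ at the boundary of the positive definite cone and at infinity. At a maximizer $S=S_\delta$, multiplying the stationarity equation by $S^{1/2}$ on both sides gives
$$I-S=K\,\mathcal T_S\big((\delta I+\Gamma(S))^{-1}\big).$$
Hence $S\preceq I$ and $\operatorname{tr}(I-S)\le Kk$. Also $\mathcal T_S((\delta'I+\Gamma(S))^{-1})\preceq I/K$ for every $\delta'\ge\delta$.

Let $S$ be a limit point of $S_\delta$ as $\delta\to0$. It satisfies these three inequalities for every $\delta'>0$. Recombine the $A_j$ orthogonally so that $\Gamma(S)$ is diagonal. The last inequality becomes
$$\sum_j\frac{\hat A_j^2}{\delta'+\|\hat A_j\|_F^2}\preceq I/K.$$
Now let $\delta'\to0$. $\square$

**Lemma 3.** *Let $f$ consist of at most $k$ quadratic polynomials with $\mathbb Ef(g)=0$, whose Hessians lie in a $K$-flat space with $K\ge2000k$. With probability at least $0.94$, there is $h$ with $\|h\|\le10\sqrt k$ and $f(g+h)=0$.*

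*Proof.* Write $f_j(x)=x^TA_jx+2b_j^Tx-\operatorname{tr}A_j$. Passing to a basis of their span, assume
$$\operatorname{tr}(A_jA_l)+b_j^Tb_l=\mathbf 1\{j=l\}.$$
The coefficient matrix of the $A_j$ in the basis $(E_l)$ has norm at most one. Therefore $\sum_jA_j^2\preceq\sum_lE_l^2\preceq I/K$.

The Jacobian of $f$ is $2P(x)$, where $P(x)$ has rows $(A_jx+b_j)^T$. We have $\mathbb E\|f(g)\|^2\le4k$ and $\mathbb EP(g)P(g)^T=I$. Summing the variances of the entries gives
$$\mathbb E\|P(g)P(g)^T-I\|_F^2\le\sum_{j,l}\big(2\|A_jA_l\|_F^2+4\|A_jb_l\|^2\big)\le4k/K.$$
By Markov's inequality, with probability at least $0.94$,
$$\|f(g)\|\le10\sqrt k\quad\text{and}\quad\|P(g)P(g)^T-I\|\le7/16.$$

On this event $\sigma_{\min}(P(g))\ge3/4$. Since $\|P(x)-P(g)\|\le\|x-g\|/\sqrt K$, we get $\sigma_{\min}(2P(x))\ge1$ whenever $\|x-g\|\le11\sqrt k$. Solve $\dot x=-(2P(x))^\dagger f(g)$ from $x(0)=g$. The speed is at most $10\sqrt k$ in this ball, so the solution exists on $[0,1]$. It satisfies $f(x(s))=(1-s)f(g)$. Take $h=x(1)-g$. $\square$

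**Lemma 4.** *Let $0<\epsilon\le1$, $k\ge1$, $\kappa\ge1$ and $\rho_i\ge10^7k^2\epsilon^{-5}$. Let $(z_0,y,z_1)$ be jointly Gaussian with $J_i\le\rho_i$ at variance $v$, and let $\mathcal Q_i$ be a set of at most $k$ quadratic polynomials. Then there are a Gaussian pair $(\tilde z_0,\tilde z_1)$ and centered Gaussian vectors $\zeta_i$ independent of it, with $\tilde z_i+\zeta_i$ distributed as $z_i$, for which the following holds.*

*Suppose vectors $\hat z_0,\hat z_1$ satisfy*
$$\|L_0\hat z_0-L_1\hat z_1\|^2\le\kappa\,\mathbb E\|L_0\tilde z_0-L_1\tilde z_1\|^2+v. \tag{12}$$
*Suppose each of two closed sets $Z_i'$ satisfies one of these conditions:*

- *(A) It contains every $z$ such that $q(z)=\mathbb Eq(\hat z_i+\zeta_i)$ for all $q\in\mathcal Q_i$.*
- *(B) It contains $\hat z_i+\zeta_i$ with probability at least $0.94$.*

*Then no test between $Z_0'$ and $Z_1'$ has exponents $(1+5\epsilon)\kappa\rho$ at variance $(1+\epsilon)v$.*

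*Proof.* Rescale $y$ and the $L_i$ so that $(1+\epsilon)v=1$. Put
$$\tau=2/\epsilon,\qquad K=2000k/\epsilon^2,\qquad\omega^2=2\tau Kk=8000k^2/\epsilon^3.$$

*Step 1: Split the noise.* With an independent $g_*$, let
$$y'=y-\sqrt{\epsilon v}\,g_*,\qquad\xi=y+\sqrt{v/\epsilon}\,g_*.$$
If $y$ were $\mathcal N(\mu,vI)$, then $y'$ would be $\mathcal N(\mu,I)$ and independent of $\xi$. Data processing and the chain rule therefore give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y'\mid z_i,\xi)\,\|\,\mathcal N(L_iz_i,I)\big)\le\rho_i.$$

Let $\bar z_i=\mathbb E[z_i\mid\xi]$, $\bar y=\mathbb E[y'\mid\xi]$ and $\eta=y'-\bar y$. By Gaussian regression,
$$z_i=\bar z_i+U_ig_i,\qquad\eta=F_ig_i+V_i^{1/2}g_i',$$
where $U_i$ is injective and, for each fixed $i$, the vectors $\xi,g_i,g_i'$ are independent. Moreover,
$$F_iF_i^T+V_i=\operatorname{Cov}\eta\preceq\operatorname{Cov}(y'-\xi)\preceq\tau I.$$
Put $G_i=F_i-L_iU_i$ and $D_i=\operatorname{tr}V_i-d-\log\det V_i\ge0$. The divergence bound reads
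$$\mathbb E\|\bar y-L_i\bar z_i\|^2+\|G_i\|_F^2+D_i\le2\rho_i. \tag{13}$$
We omit $i$ when only one hypothesis is involved.

*Step 2: Flatten.* Apply Lemma 2 to $G^TG$ and the matrices $U^T(\nabla^2q)U$ for $q\in\mathcal Q$. This gives $S$ with $\operatorname{tr}(I-S)\le2Kk$. With fresh independent $g_i''$, define
$$\zeta_i=U_iS_i^{1/2}g_i,\qquad\tilde z_i=\bar z_i+U_i(I-S_i)^{1/2}g_i''.$$
These vectors have the stated laws and independence. Since $(I-S^{1/2})^2\preceq I-S$,
$$\|F(I-S^{1/2})\|_F\le\|F(I-S)^{1/2}\|_F\le\omega. \tag{14}$$
For $X=S^{1/2}G^TGS^{1/2}$, flatness gives $\|X\|^2\le\|X\|_F^2/K\le\|X\|\operatorname{tr}X/K$. Hence
$$\|GS^{1/2}\|^2\le2\rho/K. \tag{15}$$

*Step 3: Construct one observation for both hypotheses.* Put
$$b^2=\mathbb E\|\bar y-L\bar z\|^2+\|G(I-S)^{1/2}\|_F^2.$$
By (13), $b^2+\|GS^{1/2}\|_F^2\le2\rho-D$. By (14) and $LU=F-G$, the root mean square of $\bar y-L\tilde z$ is at most $b+\omega$. So (12) gives
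$$\|L_0\hat z_0-L_1\hat z_1\|\le\sqrt\kappa\,(b_0+b_1+2\omega)+1.$$
Choose $\hat y$ on the segment between these two points with $\|\hat y-L_i\hat z_i\|\le\sqrt\kappa\,(b_i+2\omega)$ for both $i$. Set $Y^*=\hat y+\eta$.

*Step 4: Compare $Y^*$ with hypothesis $i$.* Write $g=g_i$. With probability at least $0.94$ there is $h$ with $\|h\|\le10\sqrt k$ such that
$$z^*=\hat z+US^{1/2}(g+h)\in Z'.$$
Under (B), take $h=0$. Under (A), apply Lemma 3 to the polynomials $x\mapsto q(\hat z+US^{1/2}x)-\mathbb Eq(\hat z+\zeta)$.

Given such a $g$, the law of $Y^*$ is $\mathcal N(Lz^*+u,V)$, where
$$u=\big[\hat y-L\hat z+GS^{1/2}g\big]+F(I-S^{1/2})g-(F-G)S^{1/2}h.$$
The norm of the bracket has root mean square at most $\sqrt\kappa\,(\sqrt{2\rho-D}+2\omega)$. By (15), its variance is at most $2\rho/K$. The second term has root mean square at most $\omega$. The third has norm at most $10\sqrt k\,(\sqrt\tau+\sqrt{2\rho/K})$.

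Apply Chebyshev's inequality to the first term and Markov's to the square of the second, each at level $0.01$. With probability at least $0.92$, the point $z^*$ exists and
$$\begin{aligned}\|u\|&\le\sqrt\kappa\,\big(\sqrt{2\rho-D}+22\omega+20\sqrt{2\rho k/K}\big)\\&\le\sqrt\kappa\,\big(\sqrt{2\rho-D}+\epsilon\sqrt{2\rho}\big).\end{aligned}$$
The last step uses the value of $K$ and the lower bound on $\rho$. It follows that $\|u\|^2+D\le2(1+\epsilon)^2\kappa\rho$.

*Step 5: Change measure.* Fix such a $g$. Let $\Lambda$ be the log-likelihood ratio of $\mathcal N(Lz^*+u,V)$ to $\mathcal N(Lz^*,I)$. Under the first law,
$$\mathbb E\Lambda=\tfrac12(\|u\|^2+D)\le(1+3\epsilon)\kappa\rho,$$
$$\operatorname{Var}\Lambda=u^TVu+\tfrac12\|V-I\|_F^2\le\tau(\|u\|^2+D)\le16\kappa\rho/\epsilon.$$
Here we used $(s-1)^2\le2\tau(s-1-\log s)$ for $0<s\le\tau$. By Chebyshev's inequality, $\Lambda>(1+4\epsilon)\kappa\rho$ has probability at most $0.01$.

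Suppose a test has exponents $(1+5\epsilon)\kappa\rho$. Applied to $Y^*$, it rejects hypothesis $i$ with probability at most
$$0.08+0.01+e^{(1+4\epsilon)\kappa\rho_i}e^{-(1+5\epsilon)\kappa\rho_i}<\tfrac12.$$
This holds for both $i$, but the two probabilities sum to one. $\square$

**The basic bound.** Let $\kappa<\infty$, $\rho_i\ge10^7m^2\epsilon^{-5}$ and $v>\bar v(\rho)$. Lemma 1 gives a confusing triple, with $\mathbb Eq_i(z_i)\le-\delta$ for some $\delta\in(0,v]$. Apply Lemma 4 with $k=m$ and $\mathcal Q_i=\{q_{ij}\}_j$. Then apply (7) to $(\tilde z_0,\tilde z_1)$ to obtain $\hat z_0,\hat z_1$ satisfying (12).

For a quadratic $q$, the difference $\mathbb Eq(z+\zeta_i)-q(z)$ does not depend on $z$. Hence
$$\mathbb Eq_i(\hat z_i+\zeta_i)\le\mathbb Eq_i(z_i)+\delta\le0,$$
so $Z_i$ satisfies (A). Letting $v\downarrow\bar v(\rho)$ gives
$$v^*\big((1+5\epsilon)\kappa\rho\big)\le(1+\epsilon)\,\bar v(\rho). \tag{16}$$

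**Part 1.** An observation $Y$ with variance $v/n$ yields $n$ independent observations $Y+\sqrt v\,(g_l-\bar g)$ with variance $v$, where $\bar g$ is the average of $g_1,\dots,g_n$. For odd $n$, a majority vote turns an error probability $p\le1/4$ into at most $(4p(1-p))^{n/2}\le p^{n/10}$. Thus $v^*(r)\le n\,v^*(nr/10)$.

Take the least odd $n\ge6\cdot10^8\kappa m^2$ and use (16) with $\epsilon=1$ and $\rho=10^7m^2r$. This gives $v^*(r)\le2n\,\bar v(r)$.

**Part 2.** Let $\epsilon\le1/2$ and, by symmetry, assume $r_0\ge r_1$. Suppose $r_0\ge7\cdot10^7\kappa m^2\epsilon^{-7}$, and put
$$r_i'=\max\{(1-\epsilon)r_i,\ \epsilon^2r_0/2\}.$$
We claim that $v^*(r')\ge(1-\epsilon)v^*(r)$. This is clear if $r'\le r$ or if a hypothesis is empty. Otherwise $r'=((1-\epsilon)r_0,\ \epsilon^2r_0/2)$.

Take a test with exponents $r$, and rescale its variance to one. Let $T(y)$ be its probability of choosing hypothesis 1. By the Neyman–Pearson lemma,
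$$f(y)=\Phi^{-1}\big(\mathbb E\,T(y+\sqrt\epsilon\,g)\big)$$
is $\epsilon^{-1/2}$-Lipschitz. At variance $1-\epsilon$, choose hypothesis 1 when $f(Y)>-x$, where $x=\sqrt{\epsilon r_0}\ge2$.

Under hypothesis 0, $\mathbb E\Phi(f(Y))\le e^{-r_0}$. Since $\Phi(-x)\ge e^{-x^2}$ for $x\ge2$, the error is at most $e^{-(1-\epsilon)r_0}$. Under hypothesis 1, $\mathbb P\{f(Y)<0\}\le2e^{-r_1}\le1/2$, so concentration bounds the error by $e^{-\epsilon x^2/2}$. This proves the claim.

Now $\rho=r'/((1+5\epsilon)\kappa)$ is large enough for (16). With (9) and $r'\ge(1-\epsilon)r$, we obtain
$$v^*(r)\le\frac{1+\epsilon}{1-\epsilon}\,\bar v(\rho)\le\frac{(1+\epsilon)(1+5\epsilon)}{(1-\epsilon)^2}\,\kappa\,\bar v(r).$$
Replace $\epsilon$ by $c_0\epsilon$ to finish.

**Part 3.** Choose a random pair and $\delta>0$ for which (7) fails with $\kappa'$. Put $\Delta=\mathbb E\|L_0z_0-L_1z_1\|^2$ and replace $q_i$ by $q_i-\mathbb Eq_i(z_i)-\delta$. The new constraints are strictly feasible, and the squared distance between $L_0Z_0$ and $L_1Z_1$ is at least $\kappa'\Delta+\delta$.

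The test that chooses the nearer set errs only if the noise norm is at least half this distance. Since $\mathbb P\{\|g\|\ge\sqrt d+\sqrt{2s}\}\le e^{-s}$,
$$v^*(s,s)\ge\frac{\kappa'\Delta+\delta}{4(\sqrt d+\sqrt{2s})^2}.$$
Next, add the first two conditions of (8) at $y=(L_0z_0+L_1z_1)/2$ and take expectations. This gives $v\le(p_0+p_1)\Delta/8$. Since $(p_0+p_1)s\le1$, we get $\bar v(s,s)\le\Delta/(8s)$. The two bounds prove part 3. $\blacksquare$

### Proof of Theorem 3

Put $\rho=r/((1+5\epsilon)(1+\epsilon))$, and fix $0<v_1<v^*_\delta(r)/(1+\epsilon)$. Confusing triples are taken at $(v_1,\rho)$.

*Concentration.* The Hanson–Wright inequality [26] states that
$$\mathbb P\{g^TXg-\operatorname{tr}X>x\}\le2\exp\big(-c_0\min\{x^2/\|X\|_F^2,\ x/\|X\|\}\big).$$
Let $z$ be Gaussian with $\operatorname{Cov}z\preceq sI$ and $\mathbb E\|z\|^2\le2$. Then $q_{ij}(z)-\mathbb Eq_{ij}(z)=g^TXg-\operatorname{tr}X+b^Tg$, with $\|X\|\le s$, $\|X\|_F^2\le2s$ and $\|b\|^2\le24s$. Choosing $s=c_0/\ell$ with $c_0$ small gives
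$$\mathbb P\{q_{ij}(z)>\mathbb Eq_{ij}(z)+\delta/3\}\le\epsilon/(20m). \tag{17}$$

*Claim.* No confusing triple for the constraints $q_i-\delta/3$ has $\operatorname{Cov}z_i\preceq sI$ for both $i$.

Suppose one does. Apply Lemma 4 with $k=1$, $\mathcal Q_i=\emptyset$ and $\kappa=1+\epsilon$. The norm constraint gives $\mathbb E\|z_i\|^2\le2$, so (17) applies to $\tilde z_i$. By Markov's inequality, a sample of $(\tilde z_0,\tilde z_1)$ satisfies (12) with probability at least $\epsilon/2$. Some sample $(\hat z_0,\hat z_1)$ therefore satisfies both (12) and $\mathbb Eq_i(\hat z_i+\zeta_i)\le2\delta/3$.

In particular $\mathbb E\|\hat z_i+\zeta_i\|^2\le2$. A second use of (17) gives (B) for the sets $\{q_i\le\delta\}$. Lemma 4 now contradicts $(1+\epsilon)v_1<v_\delta^*(r)$, which proves the claim.

*Branching.* Build a tree whose nodes are systems of constraints, with root $q_i-\delta/3$. A node represents the points of $Z_0$ and $Z_1$ that satisfy its constraints strictly. It is a leaf if it has no confusing triple.

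At any other node, consider the moments $X=(X_0,X_1)$ of its confusing triples, where $X_i=\mathbb E(1,z_i)(1,z_i)^T$. They form a convex set on which $\|X\|_F^2\le18$. Let $X^*$ be the point of least norm in its closure. By the claim, $X^*$ gives $e^Tz_i$ variance at least $s$ for some $i$ and some unit vector $e$.

Take a $\sqrt s/2$-net of $[-1,1]$ with at most $3/\sqrt s$ points. For each net point $x$, create a child by adding the constraint $(e^Tz_i-x)^2-s/2$. Every point represented by the parent is represented by some child.

For $X$ in a child's closed moment set, the variance of $e^Tz_i$ is at most $s/2$. This variance is 4-Lipschitz in $X$ on the parent's set, so $\|X-X^*\|_F\ge s/8$. By minimality of $X^*$,
$$\|X\|_F^2\ge\|X^*\|_F^2+\|X-X^*\|_F^2\ge\|X^*\|_F^2+s^2/64.$$
The depth is thus at most $1152/s^2+1$, and there are at most $n_*$ leaves.

*The test.* If a leaf is not strictly feasible, it represents no point of one hypothesis, and a constant test makes no error. Otherwise Lemma 1 gives $\bar v(\rho)\ge v_1$ for that leaf. By (9) and Theorem 1, it has a quadratic test with exponents $(1+\epsilon)r$ at every variance below $v_1/((1+5\epsilon)(1+\epsilon)^2)$.

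At a node that branches on $z_0$, choose hypothesis 1 if all children do. At a node that branches on $z_1$, choose it if some child does. Each worst-case error is at most the sum of those of the children. At the root it is at most $n_*e^{-(1+\epsilon)r_i}\le e^{-r_i}$. Replace $\epsilon$ by $c_0\epsilon$ to finish. $\blacksquare$

### Proof of Theorem 4

**Lemma 5** ([16], [17]). *Let $X,A_0\succeq0$, let $A_1,\dots,A_m$ be symmetric, and let $(k+1)(k+2)/2>m$. There is $X'\succeq0$ of rank at most $k$ with $\operatorname{tr}A_jX'=\operatorname{tr}A_jX$ for $j\ge1$ and $\operatorname{tr}A_0X'\le\operatorname{tr}A_0X$.*

*Proof.* If the rank of $X$ exceeds $k$, some nonzero symmetric $E$ supported on its range has $\operatorname{tr}A_jE=0$ for all $j\ge1$. Choose its sign so that $\operatorname{tr}A_0E\le0$. If $E\succeq0$, this trace is zero, and we replace $E$ by $-E$. Move along $E$ until the rank drops, and repeat. $\square$

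*The model is lossless.* The constraints (6) are strictly feasible. Given random $u_0$ and $(u_1,c)$, put $\gamma_i^2=\mathbb E\|u_i\|^2$ and $u=u_1-u_0$. Apply Lemma 5, with $k=1$ and two constraints, to the second moment matrix of $(u,c)$. It gives $(\hat u,\hat c)$ with
$$\|\hat u\|^2=\mathbb E\|u\|^2\le(\gamma_0+\gamma_1)^2,\qquad\hat c^TR\hat c=\mathbb E\,c^TRc,$$
$$\|\Omega(H\hat u+B\hat c)\|^2\le\mathbb E\|\Omega(Hu+Bc)\|^2.$$
Split $\hat u=\hat u_1-\hat u_0$ with $\|\hat u_i\|\le\gamma_i$. This verifies (7) with $\kappa=1$.

*The statistic (5) loses nothing.* Given $\|u\|\le\gamma$ and $a\in\mathcal A\cup\{0\}$, choose $x_-$ with $Hx_-=\Pi(Hu+a)/2$. The trajectory $x^t=x_--\theta^tu$ obeys (2).

Along it, $Y'=\bar y_-+\Pi\bar y_+$ and the deviations of the measurements from their block averages are centered Gaussian vectors. They are uncorrelated with $Y$, hence independent of it, and their joint law does not depend on $(u,a)$. Together with $Y$ they determine the record. The record can therefore be simulated from $Y$ without knowing $(u,a)$.

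It follows that a reliable detector with window $w$ exists exactly when (6) admits a test with exponents $r$ at variance $\nu^2/w$. Hence $w^*\ge\nu^2/v^*(r)$. Theorems 1 and 2, with $m=3$ and $\kappa=1$, give all the claims. $\blacksquare$

### Proof of Theorem 5

Put $v=\nu^2/w$ and $k=\gamma^2/(Nv)$.

*Part 1.* The vectors $d_1\sim\mathcal N(u+c,2vI)$ and $d_2\sim\mathcal N(c/\sqrt N,vI)$ are independent, with $c=0$ when there is no attack. The mean of $\sqrt N\,d_1^Td_2$ is $c^T(u+c)$. This is zero without an attack and at least $\|c\|^2/4$ with one. For $k\ge1$, the variance is
$$Nv\|u+c\|^2+2v\|c\|^2+2N^2v^2\le8\gamma^2\max(\gamma,\|c\|)^2/k.$$
Chebyshev's inequality bounds both errors by $512/k$, which is at most $1/4$ for $k\ge2048$.

*Part 2.* For $b,b'\in\mathbb R^N$, let $\mathcal Y(b,b')$ be the record $y^t=e^t-\theta^t(b/3,\ b'/\sqrt N)$. Let $c,c'$ be independent $\mathcal N(0,2\gamma^2I/N)$ vectors, independent of the noise. With the same noise in all three records,
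$$\mathcal Y(c,c)=\tfrac12\mathcal Y(c-c',c+c')+\tfrac12\mathcal Y(c+c',c-c'). \tag{18}$$

The left side is the attack $(c,c/\sqrt N)$ along the trajectory $x^t=\frac23\theta^tc$. It is admissible when $\frac43\gamma\le\|c\|\le\frac32\gamma$, an event whose probability tends to one as $N\to\infty$. A reliable detector thus raises an alarm on it with probability at least $3/4-o(1)$.

Each record on the right of (18) has the law of $\mathcal Y(b,b')$, where $b,b'$ are independent $\mathcal N(0,4\gamma^2I/N)$. The record $\mathcal Y(b,0)$ is free of attack and obeys (2) when $\|b\|\le3\gamma$, which again has probability tending to one.

The laws of $\mathcal Y(b,b')$ and $\mathcal Y(b,0)$ differ only in the last $N$ coordinates of $\bar y_+$, whose variances are $v(1+4k/N)$ and $v$. Their divergence is at most $4k^2/N$. By Pinsker's inequality, their total variation distance is at most $\sqrt2\,k/\sqrt N$.

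If the no-alarm region is convex, an alarm on the left of (18) forces an alarm on one of the records on the right. Hence
$$\tfrac34-o(1)\le2\Big(\tfrac14+\frac{\sqrt2\,k}{\sqrt N}\Big)+o(1),$$
where the $o(1)$ terms depend only on $N$. For large $N$, this gives $k\ge\sqrt N/12$. $\blacksquare$
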